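# The Limits of Leaderboards for Heterogeneous Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of heterogeneous treatment effects (HTEs) are usually evaluated by giving each one a score. Recent work on relative error instead fits the nuisance parameters anew for each pair of estimators. We prove that no score can match this pairwise approach.

Call a comparison rule a *leaderboard* if its verdicts have no cycles and do not depend on the other competitors. We first show that, in every statistical model, a reliable leaderboard can be converted into squared error against a single vector of pseudo-outcomes, with nearly the same accuracy. We then determine the minimax accuracy of leaderboards under a high-dimensional sparse logistic propensity score. If the propensity score is learnable at rate $\epsilon\le n^{-1/4}$ and the outcome model has error $r$, pairwise rules attain $n^{-1/2}$, while the best leaderboard attains exactly the order $n^{-1/2}+r\epsilon$. Hence the doubly robust loss is rate-optimal among all evaluation scores, and can still be as slow as $n^{-1/4}$ where pairwise evaluation is root-$n$. Root-$n$ accuracy, absence of cycles and independence of other competitors can be achieved two at a time, but not together.

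## 1 Introduction

Choosing among HTE estimators is difficult because individual treatment effects are never observed. The usual remedy is a surrogate metric, built from matching (Rolling & Yang, 2014), influence functions (Alaa & van der Schaar, 2019), doubly robust pseudo-outcomes (Saito & Yasui, 2020; Lan & Syrgkanis, 2024) or residuals (Nie & Wager, 2021). Large empirical studies ask which metric is best (Curth & van der Schaar, 2023; Mahajan et al., 2024).

Gao (2025) proposed to estimate the *relative error*, the difference between the mean squared errors of two estimators. Guo & Gao (2025) used it to select among many estimators. Both require the product of the propensity error and the outcome error to be negligible at the scale $n^{-1/2}$. Guo, Li, Tian & Wu (2025) allow an inconsistent outcome model. To do so, they train the nuisance models with losses that depend on the two estimators being compared.

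This last step has a cost. Each pair is judged with its own nuisance models, so the verdicts need not fit into a ranking. One would like a single metric with the same robustness. We show that none exists, however it is constructed. Our contributions are as follows.

- We prove a representation theorem for every model: a reliable leaderboard yields pseudo-outcomes that are accurate for all candidates (Theorem 1).
- We prove that the product-rate condition is necessary for leaderboards in high dimensions. This holds for every well-conditioned feature dictionary (Theorem 2). For independent features, a leaderboard does essentially no better than a coin toss below the product rate, even if both nuisance models are correctly specified (Theorem 3).
- We obtain the minimax rates of leaderboards and of pairwise rules. They differ polynomially, and accurate pairwise rules must have cycles (Corollary 5).

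## 2 Preliminaries

### 2.1 Problem Setting

The test data are $n\ge3$ independent copies $Z_i=(A_i,X_i,Y_i)$ of a treatment $A\in\{0,1\}$, covariates $X\in\mathcal X\subset\mathbb R^d$ and an outcome $Y\in[0,1]$. Let $e(x)=\mathbb P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. We assume strong ignorability, so the conditional average treatment effect is $\tau=\mu_1-\mu_0$.

A *candidate* is a fixed Borel function $f:\mathcal X\to[-3,3]$, such as an estimator trained on separate data. We write $\mathbb P_n$ for the sample average and $\|\cdot\|_2$ for the $L_2(\mathbb P_X)$ norm. The letters $c,C$ denote positive absolute constants.

### 2.2 Evaluation Rules: Pairwise Comparisons and Leaderboards

The relative error of two candidates is
$$\delta(f,g)=\mathbb E[(f-\tau)^2]-\mathbb E[(g-\tau)^2].$$
A *comparison rule* is a Borel map that receives the test data, an independent random seed, and the predictions of two candidates at $X_1,\dots,X_n$. It declares $f\succ g$ ("$f$ is better"), declares $g\succ f$, or makes no selection. Its verdict does not depend on any third candidate.

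**Definition 1.** A comparison rule is a *leaderboard* if, for every dataset and seed, there is no cycle $f_1\succ f_2\succ\cdots\succ f_1$.

Ranking by any score gives a leaderboard, even if the nuisance models are refitted for each candidate. It remains one if insignificant score differences are left undecided. More generally, any method that ranks lists of candidates is a leaderboard if the order of two candidates does not depend on the rest of the list.

**Definition 2.** A rule has *resolution $\rho$ at level $\alpha$* over a model $\mathcal P$ if, for all $\mathbb P\in\mathcal P$ and all candidates $f,g$,
$$\delta(f,g)<-\rho\|f-g\|_\infty\quad\Longrightarrow\quad\mathbb P(f\succ g)\ge1-\alpha.$$

The guarantee concerns one pair at a time. The factor $\|f-g\|_\infty$ expresses the main benefit of relative error: similar candidates can be compared with a proportionally small standard error. In a randomized trial, resolution of order $n^{-1/2}$ is attainable at any fixed level. Replacing the supremum norm by $\|\cdot\|_2$ strengthens the requirement, so our lower bounds also hold for that norm.

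## 3 Motivation

**Common nuisance parameters.** Put $\Gamma_e=A/e(X)-(1-A)/(1-e(X))$. Given nuisance estimates, the doubly robust pseudo-outcome is
$$\tilde Y=\tilde\mu_1(X)-\tilde\mu_0(X)+\Gamma_{\tilde e}\,\{Y-\tilde\mu_A(X)\}.\tag{1}$$
The estimator of Gao (2025) equals
$$\hat\delta(f,g)=\mathbb P_n(f-\tilde Y)^2-\mathbb P_n(g-\tilde Y)^2.\tag{2}$$
Its sign therefore defines a leaderboard. Its bias is bounded by a product of nuisance errors. For average effects, this product is unavoidable when only the sizes of the errors are known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

**Pair-specific nuisance parameters.** When the propensity score belongs to a known class, the product can be beaten by fitting the nuisance parameters to the target. See Vermeulen & Vansteelandt (2015) for parametric models, Wang & Shah (2024) for sparse models, and Gu et al. (2026) and Gu (2026) for general classes. For relative error, the target changes with the pair.

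**Motivation.** Can a leaderboard share this improvement? One could score each candidate by its estimated relative error against a fixed reference. The resulting error bound, however, does not shrink as $f$ approaches $g$. Standard minimax lower bounds cannot settle the question either, because they apply equally to pairwise rules.

Our answer has the form of Arrow's (1951) theorem. That theorem has been applied to benchmarks with several conflicting criteria (Gordienko et al., 2026). Here there is one criterion, the true ranking is transitive, and the obstruction is statistical. The question is also related to the plug-in property of Bickel & Ritov (2003), which asks whether one estimate can serve many functionals.

## 4 Limits of Leaderboards

We use the logistic working model of Guo, Li, Tian & Wu (2025), with the representation selected from a dictionary $\Phi:\mathcal X\to[-1,1]^p$:
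$$\mathcal E_s=\{\operatorname{expit}(\Phi^\top\gamma):\ \|\gamma\|_0\le s,\ \|\gamma\|_1\le1\},\qquad\epsilon=\sqrt{\frac{s\log p}{n}}.$$
These propensity scores lie in $[1/4,3/4]$ and can be learned at rate $\epsilon$.

Fix a covariate law $\mathbb P_X$ and outcome models $\tilde\mu_0,\tilde\mu_1$ with values in $[1/4,3/4]$. The rule may know all three. Let $\mathcal P(s,r)$ contain all distributions with this covariate law such that $e\in\mathcal E_s$ and $\|\mu_a-\tilde\mu_a\|_2\le r$ for $a=0,1$. When $r=1$, the outcome regressions are unrestricted.

**Condition 1.** $\mathbb P_X$ has no atoms, $p\ge n$, $s\ge1$, $s\log p\le\sqrt n$, and $\sqrt{(\log n)/n}\le r\le1$.

The sparsity requirement says that $\epsilon\le n^{-1/4}$.

### 4.1 Basic Idea

**First**, absence of cycles forces linearity. Consider the directions in which a leaderboard almost always says that a small move makes a candidate worse. If zero were in their convex hull, at most $n+1$ such moves would close a cycle. The directions therefore lie in a half-space, and its normal vector supplies pseudo-outcomes. Linearization by averaging over translations goes back to Lindenstrauss (1964), for Lipschitz maps. Here we have only an order, with no continuity.

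**Second**, pseudo-outcomes cannot adapt to the pair. The bias of (2) depends on the propensity error along the direction $(f-g)(\mu_a-\tilde\mu_a)$. A pairwise rule can find the few features that matter for this direction and correct along them. Pseudo-outcomes must correct along all $p\gg n$ features at once.

**Third**, a leaderboard sees a pair only through an inequality between two ranks. We hide the relevant features in $f-g$, so that neither candidate reveals them alone. We then show that a comparison of ranks cannot recover them.

### 4.2 Every Leaderboard Yields Pseudo-Outcomes

**Theorem 1.** *Let $\mathcal P$ be any model. Suppose a leaderboard has resolution $\rho\in(0,1/4]$ at level $\alpha\in(0,1)$ over $\mathcal P$. Put $\rho'=22\rho+C\sqrt{\log(2/\alpha)/n}$. There exist $\tilde Y_1,\dots,\tilde Y_n\in[-8n,8n]$, computed from the test data and seed alone, such that*
$$\mathbb P\big(|\mathbb P_n[w\tilde Y]-\mathbb E[w\tau]|>\rho'\big)\le27n\alpha\tag{3}$$
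*for all $\mathbb P\in\mathcal P$ and all Borel $w:\mathcal X\to[-1,1]$. Consequently, ranking by $\mathbb P_n(f-\tilde Y)^2$ has resolution $C\rho'$ at level $28n\alpha$.*

For rules with sub-Gaussian errors, dividing the level by $28n$ costs only a factor $O(\sqrt{\log n})$ in resolution. Up to this factor, the search for a good evaluation metric is a search for good pseudo-outcomes.

### 4.3 The Product Rate Is Necessary

**Theorem 2.** *Assume Condition 1. Let $\lambda=\min_j\mathbb E[\Phi_j^2]$, and let $\Lambda\ge1$ bound the eigenvalues of $\mathbb E[\Phi\Phi^\top]$. If $p>\Lambda ns^2$, every leaderboard with resolution $\rho$ at level $n^{-4}$ over $\mathcal P(s,r)$ satisfies*
$$\rho\ge c\,\lambda\,r\sqrt{\frac sn\log\frac{p}{\Lambda ns^2}}.$$

For example, $\lambda=\Lambda=1$ for all three-way interactions of the signs of independent symmetric continuous covariates. The dictionary can thus be large while $d$ is much smaller than $n$.

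For independent features, the obstruction appears at every fixed level below $1/2$.

**Theorem 3.** *Assume Condition 1. Let $\Phi(X)$ be uniform on $\{-1,1\}^p$ with $p\ge(ns)^4$. Fix any leaderboard and any $0<t\le\epsilon/10$.*

*(a) There exist $\mathbb P\in\mathcal P(s,r)$ and candidates $f,g$ such that*
$$|f-g|\equiv t,\qquad\delta(f,g)\le-c\,r\epsilon\,t,\qquad\mathbb P(f\succ g)\le\tfrac12+Cp^{-1/12}.$$
*This remains true if the leaderboard can inspect the candidates on all of $\mathcal X$.*

*(b) Suppose also that $\tilde\mu_a\equiv1/2$ and $r=\sqrt{s'(\log p)/n}$ for an integer $s'\ge s$ with $p\ge(ns')^4$. For leaderboards as in Definition 1, the distribution in (a) can be chosen so that $Y$ is binary and both $\mu_a$ are $s'$-sparse logistic regressions on $\Phi$.*

When $r=1$, the gap between these candidates is of order $\sqrt{s\log p}$ times the pairwise standard error $t/\sqrt n$. Part (b) shows that the phenomenon does not require an irregular outcome regression.

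## 5 Sharp Rates for Pairwise and Listwise Evaluation

We now give matching upper bounds. Part (a) of the next proposition is the standard doubly robust bound. For a single target, the rate in part (b) is of the kind obtained by Wang & Shah (2024) and Gu (2026). We include a short construction that also handles lists. It uses defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007).

Let $\mathcal E^\circ\subset\mathcal E_s$ be a $1/n$-net in supremum norm. Rounding coefficients toward zero gives $\log|\mathcal E^\circ|\le Cs\log p$. Let $\check e$ minimize $\mathbb P_n(A-e')^2$ over $e'\in\mathcal E^\circ$.

Given a list $f_1,\dots,f_K$, let $\mathcal D$ be the family of functions
$$D=\frac16\cdot\frac{f_k-f_l}{\max_i|f_k(X_i)-f_l(X_i)|}\cdot(\Gamma_{e'}-\Gamma_{e''}),$$
indexed by $k\ne l$ and $e',e''\in\mathcal E^\circ$. Set $D=0$ if the denominator vanishes. Starting from $W_0(D)=1$, define for $i=1,\dots,n$
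$$\check\mu_{a,i}=\mathbf 1\Big\{\sum_{D\in\mathcal D}W_{i-1}(D)D(a,X_i)>0\Big\},$$
$$W_i(D)=W_{i-1}(D)\big\{1+D(A_i,X_i)(Y_i-\check\mu_{A_i,i})\big\}.$$
Form the pseudo-outcome (1) of unit $i$ from $(\check e,\check\mu_{0,i},\check\mu_{1,i})$, and call the resulting estimator (2) $\check\delta$.

**Proposition 4.** *Assume Condition 1, and let $n^{-4}\le\alpha\le1/8$.*

*(a) Fit $\tilde e$ by least squares over $\mathcal E^\circ$ on half of the sample, and compute (2) on the other half. This leaderboard has resolution $C\{\sqrt{\log(1/\alpha)/n}+r\epsilon\}$ at level $\alpha$ over $\mathcal P(s,r)$.*

*(b) For every $\mathbb P\in\mathcal P(s,1)$ and each pair $f,g$ in the list, with probability at least $1-\alpha$,*
$$|\check\delta(f,g)-\delta(f,g)|\le C\|f-g\|_\infty\left\{\sqrt{\frac{\log(1/\alpha)}n}+\frac{s\log p+\log K}{n}\right\}.$$

Let $\rho_{\rm pair}$ and $\rho_{\rm lead}$ be the infima of the resolutions at level $\alpha$ over $\mathcal P(s,r)$, among all comparison rules and among leaderboards, respectively.

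**Corollary 5.** *Assume Condition 1 and one of the following:*

*(i) $\alpha=n^{-4}$, $\lambda>0$, and $p\ge(\Lambda ns^2)^{1+\eta}$ for some $\eta>0$;*

*(ii) $n^{-4}\le\alpha\le1/8$, the assumptions of Theorem 3 hold, and $n$ is sufficiently large.*

*Then, with constants that depend only on $\lambda,\eta$ in case (i) and are absolute in case (ii),*
$$\rho_{\rm pair}\asymp\sqrt{\frac{\log(1/\alpha)}n},\qquad\rho_{\rm lead}\asymp\sqrt{\frac{\log(1/\alpha)}n}+r\epsilon.$$
*In case (ii), every comparison rule with resolution below $cr\epsilon$ at level $\alpha$ has a cycle with probability at least $1-2\alpha-Cp^{-1/12}$ under some $\mathbb P\in\mathcal P(s,r)$.*

In case (ii) with fixed $\alpha$, a root-$n$ leaderboard therefore exists if and only if $r\epsilon=O(n^{-1/2})$. With unrestricted outcomes and $\epsilon\asymp n^{-1/4}$, the options are as follows.

| Method | No cycles | Independent of other candidates | Resolution |
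|---|---|---|---|
| Doubly robust loss | yes | yes | $n^{-1/4}$, optimal |
| $\check\delta$ fitted to each pair | no | yes | $n^{-1/2}$ |
| $\check\delta$ fitted to a list with $\log K\le\sqrt n$ | yes | no | $n^{-1/2}$ |

## 6 Conclusion

Fitting nuisance parameters to the candidates under comparison, as Guo, Li, Tian & Wu (2025) do, achieves an accuracy that no evaluation score can reach. In the models studied here, a benchmark that is root-$n$ accurate under outcome misspecification must either allow cycles or allow a new submission to reorder earlier ones.

Our bounds are worst-case and require a dictionary larger than the sample. We do not know whether the factor $n$ in Theorem 1 is necessary, or the smallest $p$ for which Theorem 3 holds. The estimator $\check\delta$ enumerates a net and is not computationally efficient.

## Appendix A. Proof of Theorem 1

Let $x_1,\dots,x_k$ be the distinct test covariates, with multiplicities $n_1,\dots,n_k$. We identify a function with its vector of values at these points whenever the rule is applied to it.

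**Step 1: a separating vector.** Put $J=\lceil n/\rho\rceil$ and $\mathcal G=J^{-1}\mathbb Z\cap[-3,3]$. Independently, draw $\xi$ uniformly from $[2,2+\rho/4]^k$ and $\log t$ uniformly from $[-2L,-L]$. Here $L\ge2$ is a large number chosen below. Given the data and seed, define
$$\operatorname{err}(u)=\Pr_{\xi,t}(\xi\not\succ\xi+tu),\qquad U=\{u\in\mathcal G^k:\operatorname{err}(u)<1/(4n)\}.$$

We claim that $0\notin\operatorname{conv}U$. Otherwise, Carathéodory's theorem gives a convex combination $\sum_{j=1}^l\eta_ju_j=0$ with $u_j\in U$, $\eta_j>0$ and $l\le n+1$. Fix one such representation in advance for each subset of $\mathcal G^k$, $k\le n$, that has one. There are finitely many subsets, so $\eta_j\ge\eta_*$ for some $\eta_*(n,J)>0$.

The points $\xi_j=\xi+t\sum_{i\le j}\eta_iu_i$ satisfy $\xi_l=\xi_0$. At least one relation $\xi_{j-1}\succ\xi_j$ must therefore fail. The laws of $(\xi_{j-1},t\eta_j)$ and $(\xi,t)$ differ in total variation by at most
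$$12n\exp(-L)/\rho+\log(1/\eta_*)/L.$$
Choose $L$ so that this is at most $1/(4n)$. Each relation then fails with probability less than $1/(2n)$. Since $l\le2n$, this is a contradiction.

Hence some $v\in\mathbb R^k$ satisfies $\langle v,u\rangle>0$ for all $u\in U$. Choose $v$ as a function of $U$, which makes it measurable.

**Step 2: clearly worse directions belong to $U$.** Put $F(u)=\mathbb E[u(2-\tau)]$. For every fixed $u:\mathcal X\to\mathcal G$,
$$F(u)\ge3\rho\quad\Longrightarrow\quad\mathbb P(u\notin U)\le4n\alpha.\tag{A.1}$$
Indeed, for every function $\xi:\mathcal X\to[2,2+\rho/4]$,
$$\delta(\xi,\xi+tu)\le-2tF(u)+\tfrac32t\rho<-\rho\|tu\|_\infty.$$
Thus $\xi\succ\xi+tu$ with probability at least $1-\alpha$. Now give $\xi$ independent uniform values on the dyadic cubes of a given side length. As that length tends to zero, so does the probability that two distinct test points share a cube. Hence $\mathbb E\operatorname{err}(u)\le\alpha$, and Markov's inequality gives (A.1).

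**Step 3: the size of $v$.** Call $v$ *regular* if $|v_j|<2\langle v,\mathbf 1\rangle$ for all $j$. For any function $\zeta$ with values $\pm1$, we have $F(2+\zeta)\ge1$. Apply (A.1) with independent signs on shrinking cubes. The expected fraction of $\zeta\in\{-1,1\}^k$ with $2+\zeta\notin U$ is then at most $4n\alpha$.

Outside an event of probability $16n\alpha$, this fraction is below $1/4$. More than half of all sign vectors then satisfy $2\pm\zeta\in U$, and hence $|\langle v,\zeta\rangle|<2\langle v,\mathbf 1\rangle$. For each $j$, two of these vectors differ only in coordinate $j$. So $v$ is regular.

**Step 4: ratios.** For $|w|\le1$, put
$$\ell(w)=F(w)/F(1)\in[-1,1],\qquad\hat\ell(w)=\langle v,w\rangle/\langle v,\mathbf 1\rangle.$$
Round $w$ toward zero to a $\mathcal G$-valued function $w'$, so that $|w-w'|\le\rho/n$. Choose $c_\pm\in\mathcal G$ with $3\rho\le\pm\{c_\pm-\ell(w')\}\le4\rho$.

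Since $F(1)\ge1$, (A.1) applies to both $c_+-w'$ and $w'-c_-$. Outside a further event of probability $8n\alpha$, we obtain $c_-<\hat\ell(w')<c_+$. Regularity gives $|\hat\ell(w)-\hat\ell(w')|\le2\rho$. Therefore $|\hat\ell(w)-\ell(w)|\le7\rho$.

**Step 5: the scale.** Let $\bar\tau=\mathbb E\tau$. For constant candidates, $\delta(z+\rho,z)=\rho(2z+\rho-2\bar\tau)$. So, with probability at least $1-\alpha$ for each $z$, the rule prefers $z+\rho$ if $z<\bar\tau-\rho$ and prefers $z$ if $z>\bar\tau$. Define
$$\check\tau=-1+\operatorname{Leb}\{z\in[-1,1]:z+\rho\succ z\}.$$
The set of $z$ where these verdicts fail has expected measure at most $2\alpha$. Hence $|\check\tau-\bar\tau|\le\rho+1/n$ outside an event of probability $2n\alpha$.

**Step 6: the pseudo-outcomes.** If $v$ is regular and $X_i=x_j$, set
$$\tilde Y_i=2-(2-\check\tau)\frac{nv_j}{n_j\langle v,\mathbf 1\rangle}.$$
Otherwise set $\tilde Y_i=0$. Then $|\tilde Y_i|\le8n$. For regular $v$,
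$$\mathbb P_n[w\tilde Y]-\mathbb E[w\tau]=2(\mathbb P_n-\mathbb E)w-\{(2-\check\tau)\hat\ell(w)-(2-\bar\tau)\ell(w)\}.$$
Outside an event of probability $26n\alpha$, $v$ is regular and the term in braces is at most $22\rho+1/n$ in absolute value. Hoeffding's inequality for the first term gives (3).

For the last claim, apply (3) to $w=(f-g)/\|f-g\|_\infty$. Apply Hoeffding's inequality to $f^2-g^2$, which is bounded by $6\|f-g\|_\infty$. ∎

## Appendix B. Proof of Theorem 2

We use outcomes $Y=\tilde\mu_A(X)+y/4$ with $y\in\{-1,1\}$, and write $\tilde\tau=\tilde\mu_1-\tilde\mu_0$.

**Step 1: a parametric bound.** For $n^{-4}\le\alpha\le1/8$, every comparison rule satisfies
$$\rho\ge\tfrac18\sqrt{\log(1/\alpha)/n}.\tag{A.2}$$
To see this, take $e\equiv1/2$ and $\mathbb E[y\mid X,A]=\pm A\Delta$, where $\Delta=\frac14\sqrt{\log(1/\alpha)/n}\le\min(r,1/2)$. Then $\delta(\tilde\tau+1,\tilde\tau-1)=\mp\Delta$. If $\rho<\Delta/2$, the rule tests these two laws with both errors at most $\alpha$. The Kullback–Leibler divergence between the two sample laws is at most $3n\Delta^2$. The Bretagnolle–Huber inequality gives $4\alpha\ge\alpha^{3/16}$, which is false.

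Now take $\alpha=n^{-4}$. We may assume $\rho\le1/4$. Theorem 1 and (A.2) give bounded pseudo-outcomes such that
$$\mathbb E\big(\mathbb P_n[w\tilde Y]-\mathbb E[w\tau]\big)^2\le\rho'^2+27n^{-3}(9n)^2\le C\rho^2\tag{A.3}$$
for all $\mathbb P\in\mathcal P(s,r)$ and all $|w|\le1$.

**Step 2: a prior on the propensity score.** Define $b>0$ by $6nb^2=\log\{p/(\Lambda ns^2)\}$. Condition 1 gives $2bs\le1$. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ features. Independently for each block $k$, draw a uniform index $J_k$ and a uniform sign $\sigma_k$. Put
$$\xi_k=\sigma_k\Phi_{J_k},\qquad e=\operatorname{expit}\Big(2b\sum_k\xi_k\Big),\qquad G=\operatorname{Im}\prod_k\Big(1+\frac{\mathrm i\,\xi_k}{\sqrt s}\Big),\qquad h=\frac G{8e}.$$
Then $e\in\mathcal E_s$. Telescoping the product gives $G=s^{-1/2}\sum_k\xi_kG_k$, where $G_k$ is the real part of the product over $l<k$. Both $|G|$ and $|G_k|$ are at most $2$, so $|h|\le1$.

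Fix $x$ and the indices, and write $\phi_k=\Phi_{J_k}(x)$. Since $1/e=1+\exp(-2b\sum_k\xi_k)$, averaging over the signs gives
$$-8\,\mathbb E_\sigma h(x)=\operatorname{Im}\prod_k\Big\{\cosh(2b\phi_k)+\frac{\mathrm i\,\phi_k\sinh(2b\phi_k)}{\sqrt s}\Big\}.$$
Each factor has modulus at least $1$ and argument between $b\phi_k^2/\sqrt s$ and $2b\phi_k^2/\sqrt s$. The arguments sum to at most $1$. Using $\sin z\ge z/2$ on $[0,1]$, we get
$$-\mathbb E\int h\,d\mathbb P_X\ge\lambda b\sqrt s/16.\tag{A.4}$$

**Step 3: the posterior mean of $h$ is small at treated units.** Let $O=(X_i,A_i)_{i\le n}$. We show that
$$\sum_i\mathbb E\big(A_i\,\mathbb E[h(X_i)\mid O]\big)^2\le1.\tag{A.5}$$
Let $\bar G$ and $\bar e$ be the posterior mean functions given $O_{-i}$, the sample without unit $i$. When $A_i=1$, Bayes' formula gives
$$\mathbb E[h(X_i)\mid O]=\bar G(X_i)/\{8\bar e(X_i)\}.$$
Since $\bar e\ge1/4$ and $X_i$ is independent of $O_{-i}$, the $i$th term of (A.5) is at most $\mathbb E\|\bar G\|_2^2/4$.

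Condition in addition on the signs and indices of all blocks except $k$. Let $L_\iota$ and $\pi_\iota$ be the likelihood and posterior probability of each of the $2m$ values $\iota$ of $(\sigma_k,J_k)$. The arithmetic–harmonic mean inequality gives
$$\pi_\iota\le(2m)^{-2}\sum_{\iota'}L_\iota/L_{\iota'}.$$
Any two of the corresponding propensity scores differ by at most $b$. Their one-observation $\chi^2$-divergence is thus at most $6b^2$, and $\mathbb E_\iota[L_\iota/L_{\iota'}]\le\exp(6nb^2)$. With $\iota^*$ the true value,
$$\mathbb E\sum_\iota\pi_\iota^2=\mathbb E\,\pi_{\iota^*}\le\frac{\exp(6nb^2)}{2m}\le\frac1{\Lambda ns}.$$
The function $G_k$ is fixed under this conditioning. Jensen's inequality and the eigenvalue bound now give
$$\mathbb E\big\|\mathbb E[\xi_kG_k\mid O_{-i}]\big\|_2^2\le4\Lambda\,\mathbb E\sum_\iota\pi_\iota^2\le\frac4{ns}.$$
Minkowski's inequality yields $\mathbb E\|\bar G\|_2^2\le4/n$, which proves (A.5).

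**Step 4: uninformative outcomes.** As in Robins & Ritov (1997), we randomize over small cells. Partition $\mathcal X$ into finitely many cells, and let $\zeta$ take independent uniform signs on them. Set $\mathbb E[y\mid X,A]=Ar\zeta(X)/2$. The resulting law belongs to $\mathcal P(s,r)$. For $w=\zeta h$,
$$\mathbb E[w\tau]=\int\zeta h\tilde\tau\,d\mathbb P_X+\frac r8\int h\,d\mathbb P_X.$$

Average (A.3) over the prior and $\zeta$, and let the largest cell probability tend to zero. The first integral tends to zero in mean square, and the probability that two units share a cell tends to zero. All quantities are bounded, so
$$\mathbb E\Big(\frac1n\sum_i\tilde Y_i\zeta_ih(X_i)-\frac r8\int h\,d\mathbb P_X\Big)^2\le C\rho^2\tag{A.6}$$
in the experiment where each unit has its own independent sign $\zeta_i$. The same bound holds with $h$ replaced by $1$.

In this experiment the $y_i$ are independent of $O$ and of the prior draw. Given all of these and the seed, the $\zeta_i$ are independent, with means $A_iy_ir/2$ and variances at least $3/4$. The bound with $h$ replaced by $1$ therefore gives $n^{-2}\mathbb E\sum_i\tilde Y_i^2\le C\rho^2$. By Cauchy–Schwarz and (A.5),
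$$\Big|\mathbb E\,\frac1n\sum_i\tilde Y_i\zeta_ih(X_i)\Big|=\frac r{2n}\Big|\mathbb E\sum_i\tilde Y_iy_iA_i\,\mathbb E[h(X_i)\mid O]\Big|\le C\rho.$$
Together with (A.4) and (A.6), this gives $r\lambda b\sqrt s\le C\rho$. ∎

## Appendix C. Proof of Theorem 3

In this appendix, put
$$b=\tfrac1{10}\sqrt{(\log p)/n},\qquad\varepsilon=b\sqrt s=\epsilon/10,\qquad q=\lceil1/\varepsilon\rceil,\qquad\omega=\pi/(2q).$$
Let $\mathcal U=\{1,\dots,2q-1\}$ and $N=|\mathcal U|^n$. For matrices, $\|\cdot\|$ is the operator norm.

### C.1 A Distribution on Neighboring Predictions

For $u,v\in\mathcal U$ and $|\beta|\le1$, define
$$\psi_u=\frac{\sin(u\omega)}{\sqrt q},\qquad M_\beta(u,v)=\mathbf 1\{|u-v|=1\}\frac{1+\beta(u-v)}{2\cos\omega},\qquad\Pi_\beta(u,v)=\psi_uM_\beta(u,v)\psi_v.$$
The vector $\psi$ has unit length and $M_0\psi=\psi$. Hence $\Pi_\beta$ is a probability law, and it is affine in $\beta$. Under $\Pi_\beta$, the sign $u-v$ has mean $\beta$. It is independent of $u+v$, which has mean $2q$.

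**Lemma C.1.** $\|M_\beta\|^2\le1+\beta^2\tan^2\omega\le1+4\beta^2\varepsilon^2$.

*Proof.* The matrix exchanges even and odd coordinates. Let $x$ be supported on the even ones, with $x_0=x_{2q}=0$. Then
$$\cos^2\omega\,\|M_\beta x\|^2=\sum_{u\text{ odd}}\Big(\frac{1+\beta}2x_{u-1}+\frac{1-\beta}2x_{u+1}\Big)^2=\|x\|^2-\frac{1-\beta^2}4\sum_{u\text{ odd}}(x_{u+1}-x_{u-1})^2.$$
The Dirichlet Laplacian on a path with $q-1$ interior points has smallest eigenvalue $4\sin^2\omega$. So the right side is at most $(\cos^2\omega+\beta^2\sin^2\omega)\|x\|^2$. The odd-to-even block of $M_\beta$ is the transpose of the even-to-odd block of $M_{-\beta}$, and obeys the same bound. Finally, $\tan\omega\le2/q\le2\varepsilon$. ∎

### C.2 Rank Comparisons Cannot Locate the Active Features

Let $V$ be a uniform $n\times p$ sign matrix. Take $k$ disjoint blocks of $m=\lfloor p/k\rfloor\ge1$ columns. In the *active* experiment, the $n\times k$ matrix $S$ consists of one uniformly chosen column from each block. In the *hidden* experiment, $S$ is a uniform sign matrix independent of $V$.

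In both experiments, the units are independent given $(V,S)$. With $S_i$ the $i$th row of $S$,
$$(A_i,y_i)\sim Q(\cdot\mid S_i),\qquad(u_i,v_i)\mid A_i,y_i\sim\Pi_{\bar\beta(A_i,y_i,S_i)}.$$

**Lemma C.2.** *Suppose $|\bar\beta|\le1/2$. Suppose that flipping one entry of $S_i$ changes $\log Q$ by at most $4b$ and $\bar\beta$ by at most $s^{-1/2}$. Let $R,R':\mathcal U^n\to\{0,\dots,2N-1\}$ depend arbitrarily on $(V,A,y)$ and an independent seed. Then the probabilities of $\{R(u)<R'(v)\}$ in the two experiments differ by at most*
$$C\{kn\log(2q)\}^{3/2}p^{-1/2}\exp(4nb^2).$$

The proof combines two classical ideas. One is the logarithmic norm bound for triangular matrices (Kwapień & Pełczyński, 1970), used as in communication complexity (Linial & Shraibman, 2009). The other is spectral approximation by random sampling (Alon & Roichman, 1994).

*Proof.* **Step 1: one block at a time.** Replace the columns of $S$ by fresh columns one after another. For a single replacement, condition on the seed, the other columns of $S$, and all columns of $V$ outside the current block. The block consists of independent uniform vectors $z^1,\dots,z^m\in\{-1,1\}^n$. We compare taking the current column $z$ uniformly among these with taking it uniformly on the cube.

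For unit $i$, write
$$Q=\bar Q_i(1+z_i\lambda_i),\qquad\bar\beta=\beta_{0i}+z_i\beta_{1i},$$
where the coefficients depend on $(A_i,y_i)$. The assumptions give $|\lambda_i|\le2b$, $|2\beta_{0i}|\le1$ and $|2\beta_{1i}|\le s^{-1/2}$.

**Step 2: a matrix representation.** By affinity, we may draw $(u_i,v_i)$ from $\Pi_{2\beta_{0i}}$ or from $\Pi_{2z_i\beta_{1i}}$ according to a fair coin. Let $I$ be the set of units that use the second law. Let $o$ record $A$, $y$, $I$ and the pairs outside $I$. Given $z$, the probability of $o$ is $\bar P(o)\prod_i(1+z_i\lambda_i)$, for a probability law $\bar P$. Define
$$\mathbf M_o(z)=\prod_{i=1}^n(1+z_i\lambda_i)\ \bigotimes_{i\in I}M_{2z_i\beta_{1i}}.$$
Neither $\bar P$ nor the function $\mathbf M_o$ depends on $z^1,\dots,z^m$.

Let $\Psi=\operatorname{diag}(\psi^{\otimes I})$. Let $\Delta_o$ be the matrix $\mathbf 1\{R(u)<R'(v)\}$, indexed by $(u_I,v_I)$ with the other coordinates fixed by $o$. Given $V$ and $z$, the probability of our event is
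$$\sum_o\bar P(o)\,\big\langle\Psi\Delta_o\Psi,\ \mathbf M_o(z)\big\rangle.\tag{A.7}$$

**Step 3: the trace norm.** Split the event $R<R'$ according to the first binary digit at which the ranks differ and the common prefix before it. For a fixed digit position, this gives rectangles $B_j\times B'_j$ with the $B_j$ disjoint and the $B'_j$ disjoint. Their contribution to the trace norm of $\Psi\Delta_o\Psi$ is at most
$$\sum_j\|\Psi\mathbf 1_{B_j}\|\,\|\Psi\mathbf 1_{B'_j}\|\le1,$$
by Cauchy–Schwarz. Hence the trace norm is at most $\lceil\log_2(2N)\rceil$, for every $V$.

**Step 4: the operator norm.** For uniform $z$, Lemma C.1 and $\varepsilon^2=sb^2$ give
$$\mathbb E_z\|\mathbf M_o(z)\|^2\le(1+4b^2)^{2n}\le\exp(8nb^2).$$
For fixed square matrices $H_j$ of order at most $N$ and independent uniform signs $\sigma_j$, Theorem 4.1.1 of Tropp (2015) implies
$$\mathbb E\Big\|\sum_j\sigma_jH_j\Big\|\le\Big\{2\log(2N)\sum_j\|H_j\|^2\Big\}^{1/2}.$$
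Symmetrization and Jensen's inequality therefore yield
$$\mathbb E\Big\|\frac1m\sum_j\mathbf M_o(z^j)-\mathbb E_z\mathbf M_o(z)\Big\|\le2\sqrt{\frac{2\log(2N)}m}\,\exp(4nb^2).$$

Apply the duality of trace and operator norms to (A.7). One replacement changes the probability by at most $C\{\log(2N)\}^{3/2}m^{-1/2}\exp(4nb^2)$. Sum over the $k$ blocks and use $m\ge p/(2k)$. ∎

### C.3 The Two Hypotheses

**Propensity score.** Let $\theta\in\{-1,1\}$ index the hypothesis. Take $k=s$ blocks in case (a) and $k=s+s'$ blocks in case (b). Choose one active feature uniformly from each block. Let $T$ be the sum of the first $s$ active features divided by $\sqrt s$. In case (b), let $T'$ be the sum of the others divided by $\sqrt{s'}$. Put
$$e=\frac{1+\theta\tanh(\varepsilon T)}2,\qquad\kappa=\mathbb E[\tanh(\varepsilon T)\tanh T],\qquad h=\frac{\tanh T-\theta\kappa}4.$$
Then $e=\operatorname{expit}(2\theta\varepsilon T)\in\mathcal E_s$ and $|h|\le1/2$. By the symmetry of $T$,
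$$\mathbb E[eh]=0,\qquad\mathbb E[h]=-\theta\kappa/4.\tag{A.8}$$
Concavity of $\tanh$ on $[0,\infty)$, the bound $\tanh^2x\ge x^2/(1+x^2)$, and Cauchy–Schwarz give
$$\kappa\ge\varepsilon\,\mathbb E\frac{T^2}{1+T^2}\ge\frac{\varepsilon}{\mathbb E[T^2+T^4]}\ge\frac\varepsilon4.$$

**Outcome.** Partition $\mathcal X$ into finitely many cells of small probability, with $\Phi$ almost surely constant on each. We set $\mathbb E[y\mid X,A]=A\nu(X)$, with $\nu$ and an auxiliary function $\zeta$ defined as follows.

- In case (a), $\zeta$ takes independent uniform signs on the cells, $\nu=r\zeta$, and $Y=\tilde\mu_A(X)+y/4$.
- In case (b), $\zeta=\tanh T'$, $\nu=\tanh(rT'/10)$, and $Y=(1+y)/2$. Thus $\mu_0=1/2$ and $\mu_1=\operatorname{expit}(2b\sqrt{s'}\,T')$.

In both cases the law belongs to $\mathcal P(s,r)$, and $\tau=\tilde\tau+c_1\nu$ with $c_1\in\{1/4,1/2\}$. Averaged over the cell signs, $(\zeta(X),\nu(X))$ has mean zero and is independent of $T$. Moreover $\kappa':=\mathbb E[\zeta\nu]\ge r/40$; in case (b) this follows from the calculation for $\kappa$.

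**Candidates.** Given $\zeta$ and $h$, draw $(u,v)\sim\Pi_{\zeta h}$ independently on each cell. Set
$$f=\tilde\tau+t(u-q),\qquad g=\tilde\tau+t(v-q).$$
These are candidates because $t(q-1)<1$, and $|f-g|\equiv t$. Also,
$$(f-\tau)^2-(g-\tau)^2=t^2(u-v)(u+v-2q)-2tc_1(u-v)\nu.$$
Given the active indices, $\delta(f,g)$ is a weighted sum of independent bounded terms, one per cell. By (A.8), its mean is $\theta tc_1\kappa\kappa'/2$. Its variance tends to zero with the largest cell probability. Hence, with prior probability tending to one,
$$\theta\,\delta(f,g)\ge c\,r\epsilon\,t.\tag{A.9}$$

**Reduction to Lemma C.2.** The probability that two units share a cell also tends to zero. Up to vanishing total variation, we may therefore give each unit its own independent cell variables.

This is the active experiment with $V_i=\Phi(X_i)$, where $X_i$ is generated from $V_i$ and the seed. In case (a), integrating out $\zeta$ makes $y$ uniform and gives $\bar\beta=Ayrh$. In case (b), $\bar\beta=\zeta h$. In both cases, flipping one active sign changes one logit by $4b$ and changes $\bar\beta$ by at most $s^{-1/2}$. The assumptions of the lemma hold.

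Given the data and seed, there are $N$ possible prediction vectors. An acyclic relation on a finite set extends to a total order. We thus obtain ranks such that $f\succ g$ implies $R(u)<R'(v)$, while $g\succ f$ implies $R(u)>R'(v)$.

In case (a), this also works when the rule sees the entire functions. The pairs on unvisited cells are independent draws from $\Pi_0$, independent of the active indices and the sampled variables. Include them in the seed. The possible functions $f$ and $g$ then form a family of size at most $2N$, which we rank in the same way.

**The hidden experiments coincide.** In the hidden experiment, the units are independent of $V$ and of each other. The probability of $(A,y,u,v)$ is
$$\Pi_0(u,v)\,\mathbb E\Big[e^A(1-e)^{1-A}\,\frac{1+Ay\nu}2\,\{1+(u-v)\zeta h\}\Big].$$
The term containing $\zeta h$ vanishes for $A=0$ because $\mathbb E\zeta=0$. It vanishes for $A=1$ because $\mathbb E[eh]=0$. The probability is therefore $\Pi_0(u,v)/4$ under both values of $\theta$.

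**Conclusion.** We have $(kn)^{3/2}\le Cp^{3/8}$, $\exp(4nb^2)=p^{1/25}$ and $\log(2q)\le C\log p$. The bound in Lemma C.2 is thus at most $Cp^{-1/12}$. Applying it under both hypotheses gives
$$\Pr_{\theta=-1}(f\succ g)+\Pr_{\theta=1}(g\succ f)\le1+Cp^{-1/12}+o(1),$$
where $o(1)$ vanishes as the cells shrink. For small enough cells, some realization of the prior satisfies (A.9) and has its better candidate selected with probability at most $1/2+Cp^{-1/12}$. Call that candidate $f$ and the other $g$. ∎

## Appendix D. Proofs of Proposition 4 and Corollary 5

### D.1 Proof of Proposition 4

**Least squares.** For $e'\in\mathcal E^\circ$, put $\Delta=e'-e$ and $L=(A-e')^2-(A-e)^2$. Hoeffding's lemma gives $\mathbb E[\exp(-L)\mid X]\le\exp(-\Delta^2/2)$. Since $\exp(-x/4)\le1-x/5$ on $[0,1]$,
$$\mathbb E\exp(-L+\Delta^2/4)\le\exp(-\|\Delta\|_2^2/5).$$
Apply Markov's inequality to the product over units, and take a union bound over the net. Let $e^\circ\in\mathcal E^\circ$ be within $1/n$ of $e$. Comparison with $e^\circ$ shows that $\sum_iL_i\le2$ at $e'=\check e$. Thus, with probability at least $1-\alpha/3$,
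$$\mathbb P_n(\check e-e)^2+\|\check e-e\|_2^2\le C\{s\log p+\log(1/\alpha)\}/n.\tag{A.10}$$

**Part (a).** Given $\tilde e$,
$$\mathbb E[\tilde Y\mid X]-\tau=(e-\tilde e)\Big\{\frac{\mu_1-\tilde\mu_1}{\tilde e}+\frac{\mu_0-\tilde\mu_0}{1-\tilde e}\Big\}.$$
The bias of (2) is therefore at most $16\,r\|f-g\|_\infty\|\tilde e-e\|_2$. Its summands are bounded by $C\|f-g\|_\infty$. Hoeffding's inequality and (A.10), applied to the two halves, prove the claim.

**Part (b).** The choice of $\check\mu_{a,i}$ and the bound $0\le Y_i\le1$ ensure that $\sum_DW_i(D)$ never increases. Also $|D|\le1/2$ on the sample, so $0<W_n(D)\le|\mathcal D|$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\mathcal D$ is closed under negation. Hence, for every $D\in\mathcal D$,
$$\Big|\sum_iD(A_i,X_i)(Y_i-\check\mu_{A_i,i})\Big|\le\log|\mathcal D|+\sum_iD(A_i,X_i)^2.$$

Apply this to the pair $f,g$ with $(e',e'')=(\check e,e^\circ)$. Use $|\Gamma_{e'}-\Gamma_{e''}|\le16|e'-e''|$, the bound $|e^\circ-e|\le1/n$, and (A.10). It follows that replacing $\check e$ by the true $e$ changes $\check\delta(f,g)$ by at most
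$$C\|f-g\|_\infty\{s\log p+\log(K/\alpha)\}/n.$$

After this replacement, the $i$th pseudo-outcome is bounded. It has conditional mean $\tau(X_i)$ given all covariates and the earlier units. Azuma's inequality controls the resulting martingale. Hoeffding's inequality controls $(\mathbb P_n-\mathbb E)\{(f-\tau)^2-(g-\tau)^2\}$. Each contributes at most $C\|f-g\|_\infty\sqrt{\log(1/\alpha)/n}$ with probability $1-\alpha/3$. ∎

### D.2 Proof of Corollary 5

The upper bounds follow from Proposition 4, using $K=2$ and $s\log p\le\sqrt n$ for $\rho_{\rm pair}$. The lower bounds follow from (A.2), together with Theorem 2 in case (i) and Theorem 3 in case (ii).

For the last claim, fix $t=\epsilon/10$ and consider the $N$ prediction vectors of Appendix C.3. Let $B$ be the event that the given rule has a cycle among them. Define a leaderboard on these vectors that follows the rule outside $B$ and uses a uniformly random order on $B$. It makes no selection for other vectors. For the distribution and pair constructed in Theorem 3,
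$$1-\alpha-\tfrac12\mathbb P(B)\le\tfrac12+Cp^{-1/12}.$$
Rearranging proves the claim. ∎
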